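# The Exact PID Gain Region for Scalar Second-Order Nonlinear Uncertain Systems with Time-Varying Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all constant PID gains that globally regulate a class of scalar second-order plants with an additive input. The restoring force is unknown and time invariant, with a one-sided slope bound. The damping coefficient may vary arbitrarily in a given bounded interval. The Routh–Hurwitz test, recently shown to be exact for autonomous derivative-bounded plants, is only necessary for this class. We prove that the whole nonlinear class is regulated if and only if the linear plants of least stiffness are regulated under periodic damping with at most four constant pieces. The exact boundary is given by a $3\times3$ determinant equation. For a nondegenerate damping interval, it lies strictly between the Routh–Hurwitz boundary and Yao's endpoint-balanced boundary, and it is asymptotic to the latter as the upper endpoint grows. The proof replaces the nonlinearity by one-sided impulses and shows that a critical trajectory uses none of them.

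## I. Introduction

Which PID gains still regulate a nonlinear plant when its friction keeps changing? Questions of this kind belong to the capability theory of feedback [1], which asks for the exact limits of a controller over an uncertainty class. The basic test case is $\ddot x_1=f+u$ with $f_{x_1}\le L_1$ and $|f_{x_2}|\le L_2$.

Write $p=k_p-L_1$, $q=k_d-L_2$ and $k=k_i$. The Routh–Hurwitz criterion requires $k>0$, $q>0$ and $p>k/q$. Zhao and Guo [2], Zhang and Guo [3], and Yao [4] obtained successively lower sufficient boundaries, the last being $p>\Pi(q)$. Zhao, Zhu and Guo [5] then proved that $p>k/q$ is sufficient for autonomous plants, even with a nonaffine input. Zhao [6] found exact regions for autonomous multivariable plants with two-sided Jacobian bounds.

The theorem of [5] needs the friction to be a fixed function of the state with global derivative bounds. The earlier certificates need less. The theorem of [2] allows time dependence, provided that the force at zero velocity is time independent. The proof in [4] sees friction only through an effective damping coefficient in $[q,q+2L_2]$. To our knowledge, the exact region under these weaker assumptions has remained unknown.

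The difficulty is that two kinds of uncertainty act together. With a linear restoring force, the closed loop is a third-order switched linear system. Stability boundaries of such systems, and their periodic bang-bang trajectories, were studied by Pyatnitskiy and Rapoport [7], Barabanov [8], and Chitour, Gaye and Mason [9]. That theory relies on linearity. Quadratic-plus-integral certificates accommodate a nonlinear restoring force, but give only sufficient conditions.

Our main contribution is that the nonlinear restoring force does not shrink the gain region at all. For the class specified in Section II, regulation holds exactly when $k>0$, $q>0$ and $p>p_*(q)$, where $p_*$ is defined by a switched linear system. For $L_2>0$ we prove
$$k/q<p_*(q)<\Pi(q),$$
and for fixed $k,q$ we prove $p_*(q)\sim\sqrt{2kL_2}$ as $L_2\to\infty$. Four-arc periodic trajectories are familiar from the linear theory [7]–[9]. The new point is that they also decide the nonlinear problem. Our proof does not use those results.

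Section II specifies the class, Section III states the results, and Section IV proves them. Section V discusses the mechanism, Section VI gives an explicit oscillation, and Section VII concludes.

*Notation.* We write $r_+=\max\{r,0\}$. The letter $C$ denotes positive constants that may change from line to line. Differential relations hold almost everywhere, or as measures when written with differentials.

## II. Problem Formulation

The plant and controller are
$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,t)+u,\tag{1}$$
$$u=k_pe+k_i\xi+k_d\dot e,\qquad \dot\xi=e=y^*-x_1.\tag{2}$$
Fix $L_1,L_2\ge0$. Let $G_{L_1,L_2}$ consist of the functions $f$ that are measurable in $t$, locally Lipschitz in the state uniformly in $t$, and satisfy
$$|f(x_1,x_2,t)-f_0(x_1)|\le L_2|x_2|,\qquad f_0'\le L_1,\tag{3}$$
for some $f_0\in C^1(\mathbb R)$. This class contains the autonomous class of [4] and the scalar time-varying plants of [2].

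The controller *regulates* a plant if, for every set point $y^*$ and initial state, the solution exists for all $t\ge0$ and $(x_1,x_2)\to(y^*,0)$. We assume $k_i>0$, since otherwise a linear plant with a constant load defeats the controller. Put
$$k=k_i,\qquad p=k_p-L_1,\qquad q=k_d-L_2,\qquad Q=q+2L_2.\tag{4}$$

As in [2], [4], take $x=\xi+f_0(y^*)/k$, $y=e$ and $z=\dot e$. Every closed-loop solution then satisfies
$$\dot x=y,\qquad\dot y=z,\qquad \dot z=-kx-g(y)-c(t)z.\tag{5}$$
Here $c$ is measurable with values in $[q,Q]$, and
$$g(y)=k_py+f_0(y^*-y)-f_0(y^*),\qquad g(0)=0,\qquad g'\ge p.$$
With the net static force $w=-kx-g(y)$ and the state $X=(y,z,w)$, this becomes
$$\dot y=z,\qquad\dot z=w-cz,\qquad\dot w=-ky-g'(y)z.\tag{6}$$
For $g(y)=py$ it is $\dot X=A_cX$, where
$$A_c=\begin{pmatrix}0&1&0\\0&-c&1\\-k&-p&0\end{pmatrix}.$$

## III. Main Result

For $k,q>0$, define
$$p_*(q)=\max\Big\{p\ge \tfrac kq:\ \det\big(I-e^{s_1A_q}e^{s_0A_Q}e^{s_2A_q}e^{s_0A_Q}\big)=0\ \text{ for some }s_0,s_1,s_2>0\Big\}.\tag{7}$$
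The existence of this maximum is part of the theorem.

**Theorem 1.** *Let $L_1,L_2\ge0$ and $k_i>0$. The following are equivalent.*

(i) *The controller (2) regulates every plant (1) with $f\in G_{L_1,L_2}$.*

(ii) *It regulates every linear plant $f=L_1x_1+d(t)x_2$ in which $|d|\le L_2$ and $d$ is periodic with at most four constant pieces per period.*

(iii) *$q>0$ and $p>p_*(q)$.*

*Under these conditions, the origin of (5) is globally attractive and locally exponentially stable.*

In the original gains, the exact region is
$$k_i>0,\qquad k_d>L_2,\qquad k_p>L_1+p_*(k_d-L_2).$$

*Remark 1.* The maximum in (7) is attained with $2s_0+s_1+s_2\le2\tau$, where
$$\tau=\pi\sqrt{2Q/k}.$$
The test therefore involves only a bounded set of times. We do not claim a closed form for $p_*$.

The best earlier sufficient boundary for this class is the one supplied by the proof in [4]:
$$\Pi(q)=\inf_{0<\mu<q}\Big[\frac k\mu+\frac\mu4\big(\sqrt{Q-\mu}-\sqrt{q-\mu}\big)^2\Big].\tag{8}$$

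**Proposition 1.** *Let $k,q>0$. If $L_2=0$, then $p_*(q)=k/q$. If $L_2>0$, then*
$$k/q<p_*(q)<\Pi(q).\tag{9}$$
*As $L_2\to\infty$ with $k,q$ fixed, both $p_*(q)$ and $\Pi(q)$ are asymptotic to $\sqrt{2kL_2}$.*

*Remark 2.* The sufficiency proof uses the friction only through the signal $c(t)$ in (5). It therefore also applies to friction with memory, as long as (3) holds along the motion.

## IV. Proofs of Main Results

### A. Proof of Theorem 1

Statement (i) implies (ii). Taking $d\equiv L_2$ in (ii) shows that $s^3+qs^2+ps+k$ is Hurwitz. We may therefore assume $q>0$ and $pq>k$.

Along (6),
$$\frac{d}{dt}B_g(X)=M_c(X),\tag{10}$$
where
$$B_g=\tfrac12z^2+yw+\int_0^y r g'(r)\,dr,\qquad M_c=2zw-cz^2-ky^2.$$
We write $B$ for $B_g$ when $g(y)=py$.

*Cones and relaxed paths.* Define the convex cones
$$\mathcal C=\{z\ge0,\ w\ge0,\ M_q\ge0\},\qquad \mathcal O=\{y\le0,\ z\le0,\ w\ge0\},\qquad \mathcal K=\mathcal C+\mathcal O.$$
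Then $\{M_q\ge0\}=\mathcal C\cup(-\mathcal C)$, and $M_c\le M_q$. The cone $\mathcal K$ is closed because $\mathcal C\cap(-\mathcal O)=\{0\}$. It has the form $\{w\ge\kappa(y,z)\}$, where $\kappa$ is finite, convex and positively homogeneous, hence Lipschitz. On $\mathcal K$,
$$w\ge0,\qquad qz\le2w,\qquad \sqrt{kq}\,y\le w.\tag{11}$$
In particular, $\mathcal K\cap(-\mathcal K)=\{0\}$.

A *path* on $[0,T]$ is a right-continuous solution of bounded variation of
$$dy=z\,dt,\qquad dz=(w-cz)\,dt-d\alpha,\qquad dw=-(ky+pz)\,dt+d\beta.\tag{12}$$
Here $c\in[q,Q]$ is measurable, and the *impulses* $\alpha,\beta$ are finite nonnegative measures on $(0,T)$. Endpoint values are one-sided limits, also for subpaths. The *payoff* of a path is
$$J=\int_0^Tm_c(X)\,dt,\qquad m_c=M_c-\mathbf 1_{\mathcal C}M_q.$$
The function $m_c$ is locally Lipschitz, equals $M_c$ outside $\mathcal C$, and can be positive only in $-\mathcal C$.

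A *crossing* is a path, not identically zero, with $X(0)\in\mathcal K$ and $X(T)\in-\mathcal K$. We will show that (i) and (ii) are both equivalent to

**(P)** *Every crossing has $J<0$.*

**Lemma 1.**

(a) *A path from $\mathcal K$ with $J>0$ has an initial segment that is a crossing with $J>0$.*

(b) *A sequence of crossings with bounded durations and $J\ge0$ has, after scaling, a subsequence converging to a crossing with $J\ge0$. The value of $p$ and the upper bound on $c$ may converge along the sequence.*

(c) *If $c\equiv q$, every path from $\mathcal K$ has $J\le0$.*

*Proof.* (a) Stop when the accumulated payoff first reaches its maximum. There are times arbitrarily close before this one with $m_c>0$, so the segment ends in $-\mathcal C$.

(b) For a crossing put $S=\int_0^T|X|\,dt$. Since $w(0)\ge0\ge w(T)$, the last equation of (12) gives
$$|w(0)|+|w(T)|+\|\beta\|\le CS.$$
By (11), $z(0)-z(T)\le CS$, so the second equation gives $\|\alpha\|\le CS$. Thus $X$ has total variation at most $CS$. Using (11) at both ends gives $\sup|X|\le CS$, and hence $T\ge1/C$.

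Normalize $S=1$ and rescale time to $[0,1]$. Apply Helly's theorem to $X$ and weak* compactness to $c,\alpha,\beta$. The equations and the payoff are affine in $c$, so they pass to the limit. Limiting atoms at the endpoints are absorbed because $\mathcal K+\mathcal O=\mathcal K$.

(c) Let $\nu>0$ solve $q^2\nu^2=k(q-2\nu)$, and put
$$\sigma=\nu(z+qy)-w,\qquad r=y-q\nu z/k,\qquad \gamma=p+2q\nu-\nu^2>0.$$
Direct calculation gives
$$M_q=-2z\sigma-kr^2,\qquad d\sigma\le\big[-\nu\sigma+\gamma z+(k+q\nu^2)r\big]dt.$$
The first identity shows that $\sigma\le0$ on $\mathcal K$, and that $m_q\le0$ wherever $\sigma\le0$. Where $\sigma>0$,
$$m_q\,dt+d(\sigma_+^2/\gamma)\le-\gamma^{-1}\big[2\nu\sigma^2-2(k+q\nu^2)\sigma r+\gamma kr^2\big]dt.$$
The bracket is nonnegative, because
$$2\nu\gamma k-(k+q\nu^2)^2=2k\nu(p-k/q)>0.$$
Integration gives $J\le0$. ∎

The next lemma is the core of the proof.

**Lemma 2.** *Suppose that (P) fails. Then for some $R\in[q,Q]$ there is a crossing without impulses, of duration $T\le\tau$ and with $J=0$, whose damping equals $q,R,q$ on three consecutive intervals. It extends to a nonzero $2T$-periodic solution of $\dot X=A_cX$ with $c(2T-t)=c(t)$. If $R<Q$, there is also a crossing with $J>0$.*

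*Proof. Step 1: a critical path.* Choose $T_0\ge2\tau$ so that some crossing with $J\ge0$ has duration at most $T_0$. Let $R\in[q,Q]$ be the least number for which such a crossing exists with $c\le R$. It exists by Lemma 1(b). Then
$$J\le0\quad\text{for every path from }\mathcal K\text{ with }c\le R\text{ and duration at most }T_0.\tag{13}$$
For $R=q$ this is Lemma 1(c). For $R>q$, a positive payoff would survive replacing $c$ by $\min\{c,R-\varepsilon\}$. Lemma 1(a) would then contradict the minimality of $R$.

Take a crossing with $c\le R$, duration at most $T_0$ and $J=0$. It cannot stay in $\mathcal K$. Otherwise it ends at $0$, and (11) makes $e^{Ct}w$ nonnegative and nondecreasing. This gives $w\equiv0$, and then $y\equiv z\equiv0$ by (11) and (12).

The set of times spent in $\mathcal K$ is closed, and $m_c\le0$ on it. By (13), each complementary interval also has nonpositive payoff, so each has zero payoff. Keep one of them. We now have a path with
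$$X(0)\in\mathcal K,\qquad X(t)\notin\mathcal K\ \ (0<t<T),\qquad J=0.$$
By (13), it maximizes $J$, and
$$v(t):=\int_t^TM_c\,dt'\ge0.$$
Hence $M_c\ge0$ at times arbitrarily close to $T$, so $X(T)\in-\mathcal C$.

*Step 2: first-order conditions.* Define the costate $\lambda=(\theta,b,-a)$ by $\dot\lambda=-A_c^{\mathsf T}\lambda-\nabla M_c(X)$ and $\lambda(T)=0$. In components,
$$\dot\theta=k(2y-a),\qquad \dot a=b+2z,\qquad \dot b=c\dot a-\theta-pa-2w.\tag{14}$$
Also put
$$\bar X=(\bar y,\bar z,\bar w)=(y-a,\ z+b,\ w+\theta+pa).$$
Since the path avoids $\mathcal C$ on $(0,T)$, the first variation of the payoff is
$$\delta J=\lambda(0)\cdot\delta X(0)-\int b\,d(\delta\alpha)-\int a\,d(\delta\beta)-\int z\bar z\,\delta c\,dt.\tag{15}$$
All constraint sets are convex, so maximality gives:

- $a,b\ge0$ and $\int b\,d\alpha=\int a\,d\beta=0$;
- $c=q$ a.e. where $z\bar z>0$, and $c=R$ a.e. where $z\bar z<0$;
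- $\lambda(0)\cdot X'\le0$ for all $X'\in\mathcal K$, with equality at $X'=X(0)$.

The last condition implies $\theta(0)\ge0$. The first gives $d(\lambda\cdot X)=-2M_c\,dt$, so
$$\theta y+bz-aw=2v\ge0.\tag{16}$$

Differentiating (14) gives
$$\ddot\theta=-kb,\qquad d\dot a+(pa+\theta)\,dt=cb\,dt-2\,d\alpha.\tag{17}$$
Set $\rho=q(b+2z)-\theta-pa-2w$. Where $c>q$ we have $z\bar z\le0$, which means $|b+2z|\le b$. Hence, for a bounded measurable function $\epsilon$,
$$\dot b=\rho+\epsilon b,\qquad d\rho=\big[(qc-p)b-q\theta-(pq-k)a\big]dt-2q\,d\alpha-2\,d\beta.\tag{18}$$

*Step 3: the duration is bounded.* The function $\theta$ is concave, with $\theta(0)\ge0=\theta(T)$. If $\theta\equiv0$, then $b\equiv\rho\equiv0$. Equation (18) then gives $a\equiv0$, and (14) gives $X\equiv0$, which is impossible. Therefore
$$\theta>0\ \text{ on }(0,T),\qquad 2ky(T)=\dot\theta(T)<0.$$

Test (17) against $\varphi=\sin^2(\pi t/T)$, using $cb\le-(Q/k)\ddot\theta$. This gives
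$$\int_0^Ta(\ddot\varphi+p\varphi)\,dt+\frac Qk\int_0^T\theta\Big(\ddot\varphi+\frac kQ\varphi\Big)dt\le0.$$
Now $\ddot\varphi\ge-2(\pi/T)^2\varphi$ and $p>k/Q$. The left side would be positive if $T>\tau$. Thus $T\le\tau$.

*Step 4: $\alpha=0$.* Suppose that $b(t_0)=0$ with $0<t_0<T$. By (18) and $\theta(t_0)>0$, the function $\rho$ is strictly decreasing near $t_0$. So either $\rho<0$ just after $t_0$, or $\rho>0$ just before it. In both cases the equation $\dot b=\rho+\epsilon b$ makes $b$ negative there. Hence $b>0$ on $(0,T)$, and $\alpha=0$.

*Step 5: $\beta=0$.* We first show that every continuation of $X$ without impulses, with $c\in[q,R]$, satisfies
$$B(X(t))\le B(X(T))\qquad(T\le t\le2T).\tag{19}$$
Put $\Lambda(t)=\int_0^tM_c$. It is nonpositive on $[0,T]$ and equals $B(X(t))-B(X(T))$ afterwards. If (19) fails, let $t_1$ be the first time at which $\Lambda$ reaches some positive level. Then $M_q(X(t_1))\ge0$, and $X(t_1)\ne0$.

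If $X(t_1)\in-\mathcal C$, let $t_0<t_1$ be the last preceding time in $\mathcal K$. By (13), $\Lambda(t_1)\le\Lambda(t_0)$, a contradiction. If $X(t_1)\in\mathcal C$, apply the same argument to $-X$ on $[T,t_1]$, which starts in $\mathcal K$. This proves (19). Continuing with $c=q$ also shows that $M_q(X(T))=0$.

By Step 4, $a$ is $C^1$. At an interior zero of $a$ we have $z=-b/2$, so (16) gives $\theta y\ge b^2/2$ and $y>0$. Since $y(T)<0$, these zeros do not accumulate at $T$. Let $t_*$ be the last one, or $0$ if there is none.

There are no impulses on $(t_*,T)$. On that interval, (12) and (14) give
$$\dot{\bar X}=-A_c\bar X,\qquad \bar X(T)=X(T).\tag{20}$$
Thus $X(2T-t):=\bar X(t)$ is a continuation of $X$, with the damping reflected in time. By (19),
$$\bar v(t):=B(X(T))-B(\bar X(t))\ge0\qquad(t_*\le t\le T).$$
On the same interval $v=B(X(T))-B(X)$. Expanding $B(\bar X)-B(X)$ and using (16) gives
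$$v+\bar v=\theta a+\tfrac12pa^2-\tfrac12b^2.\tag{21}$$
If $t_*>0$, the right side is negative at $t_*$, a contradiction. Hence $a>0$ on $(0,T)$, and $\beta=0$.

*Step 6: the orbit closes.* Consider the Hamiltonian
$$H=z\bar w+\bar zw-ky\bar y-\min_{c'\in[q,R]}c'z\bar z.\tag{22}$$
By (20), the first three terms together have derivative $c\,\frac d{dt}(z\bar z)$. By the rule for $c$, so does the minimum. Hence $H\equiv H(T)=M_q(X(T))=0$.

We claim that $\lambda(0)=0$. Suppose not, and evaluate everything in the rest of this argument at $t=0$. Since $(0,0,1)$ is interior to $\mathcal K$, we have $a>0$. Write $X=X_C+X_O$ with $X_C\in\mathcal C$ and $X_O\in\mathcal O$. The covector $\lambda$ vanishes on both terms, so
$$\theta y_O=bz_O=w_O=0.$$
Moreover, either $X_C=0$, or $\lambda$ is normal to $\mathcal C$ at $X_C$ and
$$X_C=z_C\big(\eta,\,1,\,\tfrac12(q+k\eta^2)\big),\qquad \lambda=a(k\eta,\chi,-1),\qquad \chi=\tfrac12(q-k\eta^2),$$
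with $z_C>0$.

If $\theta=0$, then $y\le0$ and $\dot\theta<0$, contrary to Step 3. If $b=0$, then $qz\le w$ and $\rho<0$, so $b$ becomes negative. Therefore $\theta,b>0$ and $X_O=0$. Since the path is nonzero, $X=X_C\ne0$, with $\eta>0$ and $0<2\chi<q$.

Now $H=az(2k\eta+p-\chi^2)$, so $\chi^2=p+2k\eta$. Then (21) gives $\bar v(0)=0$. Since $\bar v\ge0$ and $\dot{\bar v}=M_c(\bar X)$, it follows that $M_q(\bar X)\ge0$. But $z\bar z>0$, so $H$ is the polar form of $M_q$ evaluated at $(X,\bar X)$. As $H=M_q(X)=0$,
$$M_q(\bar X)=M_q(X-\bar X)=a^2\big[2\chi(k\eta+p)-q\chi^2-k\big]<0.$$
The last inequality uses $k\eta+p<\chi^2$ and $2\chi<q$. This contradiction proves the claim.

Thus $\bar X(0)=X(0)$, and the reflected continuation is $2T$-periodic. Also $M_q(X(0))=H=0$, so $X(0)\in\mathcal C$. Since $2ky(0)=\dot\theta(0)>0$, both $y$ and $z$ are positive at $0$. Both are negative at $T$.

*Step 7: the switching pattern.* On $(0,T)$ we have $\bar y<y$ and $z<\bar z$. Neither $X$ nor $\bar X$ vanishes. Equations (16) and (21) give
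$$2\bar v=a\bar w-\theta\bar y-b\bar z\ge0.$$
Together with (16) and $H=0$, this yields
$$\begin{aligned}z=0&\ \Longrightarrow\ b\dot z=bw=ky\bar y,\qquad aw\le\theta y,\\ \bar z=0&\ \Longrightarrow\ b\dot{\bar z}=-b\bar w=ky\bar y,\qquad a\bar w\ge\theta\bar y.\end{aligned}\tag{23}$$
At a zero of $z$ with $\bar y<0$ we must have $\dot z<0$. Indeed, $w\ge0$ would force $y\ge0$ and then $X=0$. In the same way, $\dot{\bar z}<0$ at a zero of $\bar z$ with $y>0$.

Let $t_2$ be the first zero of $y$. While $y\le0$ we have $\bar y<0$, so $z$ can cross zero only downwards. Hence $y,z<0$ on $(t_2,T)$. There $y\bar y>0$, so by (23) $\bar z$ can cross zero only upwards. Since $\bar z(T)<0$, it has no zero there. On $(0,t_2)$ it can cross only downwards. Thus $\bar z$ has finitely many zeros and changes sign exactly once, at a time $t_b$.

The substitution $(X,\bar X)(t)\mapsto(-\bar X,-X)(T-t)$ preserves all the relations just used. So $z$ also changes sign exactly once, at a time $t_a$, and $t_a<t_b$ because $z<\bar z$. Therefore $c=R$ on $(t_a,t_b)$ and $c=q$ elsewhere.

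If $R<Q$, increasing $c$ slightly on $(t_a,t_b)$ makes $J$ positive by (15). Lemma 1(a) then gives a crossing with $J>0$. ∎

*Passage to the nonlinear plant.* We now represent a nonlinear trajectory by paths of (12).

**Lemma 3.** *Assume (P). Let $X$ solve (6), with $X(t_0)\in\mathcal K$, $X(t)\notin\mathcal K$ on $(t_0,t_1]$, and $X(t_1)\in-\mathcal C$. Then $B_g(X(t_1))<B_g(X(t_0))$.*

*Proof.* The function $n(y)=g(y)-py$ is nondecreasing. Along the solution, put
$$s^+=n(y),\qquad s^-=n(y)+w-\kappa(y,z).$$
These are Lipschitz in time, with $s^-\le s^+$ and equality at $t_0$. The scalar sweeping process [10] provides a Lipschitz function $s\in[s^-,s^+]$ such that $\dot s\le0$ where $s>s^-$, and $\dot s\ge0$ where $s<s^+$.

Put $h=n(y)-s\ge0$ and $\tilde X=(y,z,\tilde w)$, where $\tilde w=w+h$. Then
$$\dot z=\tilde w-cz-h,\qquad \dot{\tilde w}=-ky-pz-\dot s.$$
Where $s=s^-$, the point $\tilde X$ lies on $\partial\mathcal K$, so $M_c(\tilde X)\le0$. On each complementary interval, $\tilde X$ starts in $\mathcal K$ and stays outside it. There it is a path of (12) with $d\alpha=h\,dt$ and $d\beta=-\dot s\,dt$. By (P) and Lemma 1(a), its payoff is nonpositive. Hence
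$$\int_{t_0}^{t_1}M_c(\tilde X)\,dt\le0.\tag{24}$$

Choose $y_-<\min_{[t_0,t_1]}y$ and define
$$D(t)=\int_{y_-}^{y(t)}\big(n(r)-s(t)\big)_+\,dr.$$
Then $D\ge0$, and $D=0$ exactly when $h=0$. Where $h>0$, the function $s$ is nondecreasing, so $\dot D\le hz$. On $\{h=0\}$ we have $\dot D=0$ a.e. By (10),
$$\frac d{dt}(B_g+2D)\le M_c(X)+2hz=M_c(\tilde X).$$
Since $D(t_0)=0$, inequality (24) proves the lemma if $D(t_1)>0$. If $D(t_1)=0$, then $\tilde X(t_1)=X(t_1)\in-\mathcal C\setminus\{0\}$. The last complementary interval is then a crossing, and (P) makes (24) strict. ∎

**Lemma 4.** *Assume (P). For every $g\in C^1$ with $g(0)=0$ and $g'\ge p$, and every measurable $c\in[q,Q]$, all solutions of (5) tend to zero. The origin is locally exponentially stable, uniformly in $c$.*

*Proof.* The function $E=\frac12(x^2+z^2)+\int_0^yg$ satisfies $\dot E\le CE$, so solutions exist for all positive time. We use three facts.

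(A) *If $|y|\le Y$ on $[t,t+2]$, then $|X(t)|\le C\Gamma$, where $\Gamma=Y+\max_{|r|\le Y}|g(r)|$.*

On this interval $w=-kx-g(y)$ varies by $O(\Gamma)$. Choose $t'\in[t,t+1]$ with $|z(t')|\le2Y$. Variation of constants gives
$$y(t'+1)-y(t')=\omega\,w(t)+O(\Gamma),\qquad \omega\ge e^{-Q}/2.$$
Hence $w=O(\Gamma)$, and then $z=O(\Gamma)$.

(B) *If $y(t_0)=0$ and $B_g\le\ell$ on $[t_0,\infty)$, then $|y|\le C\sqrt\ell$ there.*

Where $yw\ge0$ we have $z^2+py^2\le2\ell$. On an interval where $y>0>w$, the function $y+z_+/q$ is nonincreasing. This bounds $y$ above, and the lower bound is symmetric.

(C) *If a nonzero solution visits both $\mathcal K$ and $-\mathcal K$ during $[t_0,t_1]$, then $B_g$ does not attain its maximum over that interval at $t_1$.*

Otherwise $X(t_1)\in\pm\mathcal C$ by (10). If $X(t_1)\in-\mathcal C$, apply Lemma 3 from the last visit to $\mathcal K$. In the other case, apply it to $-X$, with $g(y)$ replaced by $-g(-y)$.

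A negative local minimum of $y$ is a visit to $\mathcal O\subset\mathcal K$. A positive local maximum is a visit to $-\mathcal K$.

Suppose first that $y$ eventually has one sign, say $y\ge0$. Then $x$ is eventually nondecreasing. It cannot then be positive, since $w$ would stay below a negative constant and $y$ would tend to $-\infty$. So $y$ is integrable. Also $w$, and hence $z$, is bounded above. It follows that $y\to0$, and (A) gives $X\to0$.

Suppose next that $y$ changes sign infinitely often. By (C), $B_g$ is bounded above. By (B) and (A), $X$ is bounded. Put $\ell=\limsup_{t\to\infty}B_g\ge0$. If $\ell=0$, then (B) and (A) give $X\to0$.

If $\ell>0$, take a limit of time translates, using weak* compactness for $c$. This gives a nonzero bounded solution on $\mathbb R$ whose $B_g$ attains its global maximum $\ell$ at time $0$. By (C), its component $y$ has one sign near $-\infty$, say $y\ge0$. Then $x$ is monotone and bounded there, so $y\to0$ as $t\to-\infty$. By (A), the whole state tends to zero as $t\to-\infty$. On that half-line we successively obtain $x\ge0$, $w\le0$, $z\le0$ and $y\le0$. The solution is therefore zero, a contradiction.

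Finally, apply the convergence just proved to the linear function $g'(0)y$. The unit sphere and the set of dampings are compact, the latter in the weak* topology. Hence every solution of this linearization halves its norm within a common time. The linearization is thus uniformly exponentially stable, and variation of constants gives the local assertion. ∎

*The boundary.* Lemma 4 shows that (P) implies (i), and Lemma 2 shows that (ii) implies (P). Thus (i), (ii) and (P) are equivalent.

Fix $k,q,Q$, and let $\mathcal U$ be the set of $p>k/q$ for which they fail. By Lemma 4, its complement in $(k/q,\infty)$ is closed under increasing $p$. By Lemmas 2 and 1(b), $\mathcal U$ is closed in $(k/q,\infty)$.

If $L_2=0$, the Routh–Hurwitz criterion gives $\mathcal U=\varnothing$. At $p=k/q$ the matrix $A_q$ has eigenvalues $\pm i\sqrt{k/q}$, so $p_*=k/q$. From now on let $L_2>0$.

*The set $\mathcal U$ lies below $\Pi$.* The infimum in (8) is attained: the bracket tends to $+\infty$ as $\mu\to0$, and its derivative tends to $+\infty$ as $\mu\to q$. Take a minimizer $\mu$ and $g(y)=py$. Yao's quadratic form $V$ [4, Section IV-A] satisfies
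$$\dot V=-(\mu p-k)y^2+\mu\Big(\sqrt{(q-\mu)(Q-\mu)}-c+\mu\Big)yz-(c-\mu)z^2.$$
As shown there, the discriminant condition for all $c\in[q,Q]$ reduces to the bracket in (8). In particular, this form is negative semidefinite when $p\ge\Pi(q)$.

A periodic solution would then have $\dot V=0$. On an arc with $c=q$, this forces $z=\omega y$ for a constant $\omega>0$. Since $A_q$ is Hurwitz, the solution must be zero. By Lemma 2, $\mathcal U\subset(k/q,\Pi(q))$.

*The set $\mathcal U$ is nonempty.* At $p=k/q=\omega^2$ and $c\equiv q$, take the solution $y=\sin\omega t$. Along it,
$$M_q=k\cos2\omega t-p\omega\sin2\omega t.$$
Let $t_0\in(0,\pi/(4\omega))$ be a zero of this function. On $[t_0,t_0+\pi/\omega]$ the solution starts in $\mathcal C$, stays outside $\mathcal C$ afterwards, and has $J=0$.

Formulas (15) and (20) apply to this path, and $\bar X(t)=X(2t_0-t)$. At the midpoint, $z\bar z=-\omega^2\sin^2\omega t_0<0$. Increasing $c$ near the midpoint therefore makes $J$ positive. This persists when $p$ is increased slightly, so $\mathcal U\ne\varnothing$ by Lemma 1(a).

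It follows that $\mathcal U=(k/q,\hat p]$ with $k/q<\hat p<\Pi(q)$. At $\hat p$, Lemma 2 must give $R=Q$, since a positive payoff would persist for larger $p$. Its periodic solution makes the determinant in (7) vanish, with
$$s_0=t_b-t_a,\qquad s_1=2t_a,\qquad s_2=2(T-t_b).$$
For $p>\hat p$, the determinant cannot vanish, by (ii). Hence $\hat p=p_*(q)$. This proves Theorem 1 and Remark 1. ∎

### B. Proof of Proposition 1

Only the asymptotic statement remains. For large $Q$, the choice $\mu=2\sqrt{k/Q}$ in (8) gives $\Pi(q)\le\sqrt{kQ}$.

For the lower bound, fix $0<\gamma<1$, put $p=\sqrt{\gamma kQ}$, and let $Q\to\infty$. Use the coordinates $Y=py$, $Z=\sqrt p\,z$ and $w$.

For $c=q$, in the time $\sqrt p\,t$, the linear system converges to $Y'=Z$, $Z'=w$, $w'=-Z$. Hence $e^{\pi A_q/\sqrt p}$ converges to
$$(Y,Z,w)\mapsto(Y+2w,-Z,-w).$$

For $c=Q$, use the time $s=kt/p$ and put $\zeta=Qz$. Then
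$$Y'=\gamma\zeta,\qquad w'=-Y-\gamma\zeta,\qquad \varepsilon\zeta'=w-\zeta,\qquad \varepsilon=\frac k{pQ}.$$
We have $|\zeta(s)|\le e^{-s/\varepsilon}|\zeta(0)|+\sup_{[0,s]}|w|$ and $\varepsilon\zeta(0)=kp^{-3/2}Z(0)$. Gronwall's inequality shows that, for fixed $s>0$, the transition matrix converges to $e^{sN}$ on $(Y,w)$ and to zero on $Z$.

The product of the two transition matrices therefore converges to $We^{sN}\oplus0$, where
$$N=\begin{pmatrix}0&\gamma\\-1&-\gamma\end{pmatrix},\qquad W=\begin{pmatrix}1&2\\0&-1\end{pmatrix}.$$
For small $s>0$,
$$\det(I+We^{sN})=1+\operatorname{tr}(We^{sN})-e^{-\gamma s}=2(\gamma-1)s+O(s^2)<0.$$
Fix such an $s$. For large $Q$ the product has a real eigenvalue below $-1$, so (ii) fails. Thus $p_*(q)\ge\sqrt{\gamma kQ}$. Letting $\gamma\to1$ completes the proof. ∎

## V. Interpretation

### A. Geometric interpretation

Integration by parts gives
$$B_g=\tfrac12z^2-\Big(kxy+\int_0^yg\Big).$$
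This is kinetic energy minus potential energy, with the integrator regarded as a load. It is indefinite and can increase only in $\pm\mathcal C$. The proof compares its peaks from one swing to the next.

Between peaks, extra stiffness is represented by the impulses in (12). The costates $a$ and $b$ measure what these impulses cost. Both are positive inside a critical swing, so extra stiffness cannot help it. The critical damping jumps to its upper endpoint at each velocity reversal and later returns to its lower endpoint.

The identification (20) of the adjoint with a time-reversed solution is an instance of reciprocity [11]. The variable $s$ in Lemma 3 is similar in spirit to the auxiliary variable in [5, Lemma 3.2], although its dynamics and use are different.

### B. Relation to the necessary condition

For autonomous derivative-bounded plants, the exact boundary is $k/q$ [5]. For $G_{L_1,L_2}$ it is $p_*(q)$. The gap between $k/q$ and $\Pi(q)$ in [4] thus has two parts. The interval from $p_*$ to $\Pi$ is conservatism of the certificate. The interval from $k/q$ to $p_*$ contains actual failures of regulation, and its length is unbounded as $L_2$ grows with $k,q$ fixed.

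Theorem 1 and the scalar theorem of [5] do not contain each other. The latter allows nonaffine inputs and a one-sided damping bound, neither of which is treated here. Lemma 3 also uses the slope bound $g'\ge p$. We make no claim under the weaker condition $g(y)/y\ge p$ at a single set point.

## VI. Numerical Illustration

Take $L_1=0$, $L_2=7$ and $(k_p,k_i,k_d)=(3,9,13)$. Then $p=3$ and $[q,Q]=[6,20]$. The Routh–Hurwitz condition holds with a factor of two, since $pq=2k$. Let
$$c(t)=\frac{20+2\cos2t-\sin2t}{2-\sin2t}.$$
This lies in $(6,20)$, because $|2\cos2t+5\sin2t|<8$ and $|2\cos2t+19\sin2t|<20$. Define
$$x=\sin t-\tfrac13\cos t+\tfrac19\cos^3t,\qquad y=\cos t+\tfrac13\sin^3t,\qquad z=-\sin t\,(1-\sin t\cos t).$$
Then $\dot x=y$, $\dot y=z$, and
$$\dot z+3y+9x=\sin t\,(9+2\cos^2t-\sin t\cos t)=-c(t)z.$$
So the plant $f=(13-c(t))x_2$ has a periodic motion. Taking $\mu=2.4$ in (8) gives
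$$1.5=k/q<3\le p_*(6)<\Pi(6)<7.$$

The curve $(y,z)$ is smooth, simple and closed, since $z$ has exactly two zeros per period and both are simple. Hence $c$ extends from this curve to a smooth function $\psi(y,z)$ with values in $[6,20]$. The same oscillation therefore occurs for a smooth autonomous plant in $G_{0,7}$. By [5], that plant must violate the derivative bounds imposed there.

## VII. Conclusion

For scalar plants with an additive input, a time-invariant slope-bounded restoring force and arbitrarily varying bounded damping, the exact PID gain region is decided by a periodic linear system. Its boundary $p_*(q)$ lies strictly between the Routh–Hurwitz and endpoint-balanced boundaries whenever $L_2>0$. We leave open whether a similar reduction holds when the input gain also varies in time.
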